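# Gradient Flow Revives Dead Codewords up to a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete autoencoders often finish training with much of their codebook unused, and lowering the dimension of the codewords is a known empirical remedy. We determine when this *codebook collapse* is permanent for a softmax encoder trained by gradient flow, with each codeword kept at the centroid of its inputs. We prove that the assignments polarize to one-hot vectors and that an unused codeword must converge to a second-order stationary point of a logarithmic potential generated by the data. This gives a sharp threshold. In dimension $d\le2$, on large samples from any compactly supported density, almost every initialization ends with every codeword in use. In every dimension $d\ge3$ there are densities for which an open set of initializations uses only $d+1$ codewords, whatever the codebook size. Replacing the exponential in the softmax by a power $z^q$ moves the threshold to exactly $1/d+1/q\ge1/2$, which gives a remedy in every dimension.

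## 1 Introduction

Many generative models of images and audio first compress their input into symbols from a learned codebook (van den Oord et al., 2017; Baevski et al., 2020; Ramesh et al., 2021). During training, some symbols stop being selected and their capacity is wasted. The usual explanation is a feedback loop: a rarely selected codeword learns little, and so is selected even less. The cause is nevertheless regarded as not fully understood (Gautam et al., 2023).

The role of dimension shows what this explanation leaves out. Codebook usage improves when the codewords live in a smaller space (Yu et al., 2022; Mentzer et al., 2024), yet the feedback loop makes no reference to dimension. A softmax encoder also gives every codeword positive probability at every finite time, so an apparently dead codeword could still recover. This raises the question:

*When is an unused codeword lost for good, and why should the answer depend on the dimension?*

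We answer it for a discrete autoencoder with squared loss and one free score vector per input. Our starting point is the analysis of softmax attention by Varre, Rofin and Flammarion (2026). They follow the scores in the coordinates $e^{-a}$, and show that a vanishing gradient still decides the limit when its integral diverges. We apply this idea to the coordinates that *lose* the competition. Their probabilities vanish, but the ratios between them keep steering the unused codewords.

The paper contributes the following.

- We prove that almost every trajectory converges to a fixed point of Lloyd's algorithm, with one-hot assignments on every cell of at least two points.
- We identify where dead codewords can remain, and prove that every nondegenerate such location attracts an open set of initializations.
- We show that full codebook usage is guaranteed for softmax if and only if $d\le2$.
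- We find the exact threshold for power normalizations. They restore the guarantee in any dimension without resets or auxiliary losses.

### 1.1 Related Work

**Codebook collapse.** Common remedies include resetting unused codewords (Dhariwal et al., 2020) and diversity penalties (Baevski et al., 2020). Huh et al. (2023) and Lu et al. (2026) attribute collapse to encoder outputs drifting away from the codebook. Felix Arredondo et al. (2026) observe that soft, distance-based assignments keep codewords in use. Zhao et al. (2026) analyze the related problem of dimensional collapse. To our knowledge, no earlier theorem determines whether a gradient-trained softmax quantizer ends with unused codewords.

**Polarization of softmax outputs.** Varre et al. (2026) prove that a softmax vector trained jointly with a value matrix under logistic loss becomes one-hot. We borrow their change of variables and its extension to other normalizations. Their model has one softmax vector and one target, and its losing value columns move only a bounded distance. Here many inputs share the codebook, and a losing column can return. Power normalizations were proposed by Mei et al. (2020) to accelerate policy gradient.

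**Dimension effects in clustering.** The closest earlier calculation concerns fuzzy $c$-means. Yu et al. (2004) give an eigenvalue condition for the local stability of the solution in which all centers merge at the mean. Winkler et al. (2011) study this failure in high dimension. Proposition 4.1(b) has the same algebraic form. Our objective is the unmodified $k$-means cost, and our guarantees are global.

**Tools from dynamical systems.** Superharmonicity excludes stable equilibria in Earnshaw's theorem from electrostatics. Liouville's formula plays a similar role in evolutionary games (Hofbauer, 1996). We also use the stable-manifold argument of Lee et al. (2019). It does not apply directly, because collapsed softmax solutions lie at infinity, where the Hessian vanishes.

## 2 Problem Setup

**Notations.** The data are $x_1,\dots,x_n\in\mathbb R^d$ and the codebook has size $K\ge2$. The centroid of a nonempty index set $A$ is $\mu_A$. A partition of the indices is a *Lloyd partition* if every point is strictly closer to the centroid of its own cell than to any other centroid.

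**A discrete autoencoder.** Input $i$ has scores $a_i\in\mathbb R^K$ and is encoded as $k$ with probability
$$s_{ik}=e^{a_{ik}}/Z_i,\qquad Z_i=\sum_le^{a_{il}}.$$
The loss is the expected distortion under the best codebook:
$$L(a)=\min_{v_1,\dots,v_K}\sum_{i,k}s_{ik}\|x_i-v_k\|^2 .$$
The minimizer is
$$v_k=\frac1{m_k}\sum_is_{ik}x_i,\qquad m_k=\sum_is_{ik},$$
which is the quantity that moving-average codebook updates track. Codeword $k$ is *dead* if $m_k(t)\to0$ and *live* if $\liminf m_k(t)>0$.

**Gradient flow.** Put $\ell_{ik}=\|x_i-v_k\|^2$ and $\bar\ell_i=\sum_ks_{ik}\ell_{ik}$. The flow $\dot a=-\nabla L$ reads
$$\dot a_{ik}=-s_{ik}(\ell_{ik}-\bar\ell_i),\qquad\text{equivalently}\qquad \frac{d}{dt}e^{-a_{ik}}=\frac{\ell_{ik}-\bar\ell_i}{Z_i}.\tag{1}$$
The sum $\sum_ka_{ik}$ is conserved, and we take it to be zero.

## 3 Fate of unused codewords

We treat softmax first and then other normalizations. All proofs are in the appendices.

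### 3.1 Softmax encoder

**Intuition from electrostatics.** Suppose that the assignments approach a partition $\mathcal A$. For $i\in A\in\mathcal A$, define
$$r_i=\|x_i-\mu_A\|,\qquad \Delta_i(v)=\|x_i-v\|^2-r_i^2 .$$
By (1), $e^{-a_{ik}}$ accumulates the excess cost $\Delta_i(v_k)$. This suggests $s_{ik}\propto1/(t\Delta_i(v_k))$. A resting dead codeword should then satisfy $\sum_i(x_i-v)/\Delta_i(v)=0$, which makes it a critical point of
$$\Psi(v)=\sum_i\log\Delta_i(v).$$
Call $v$ a **trap** of $\mathcal A$ if
$$\Delta_i(v)>0\ \text{ for all } i,\qquad\nabla\Psi(v)=0,\qquad\nabla^2\Psi(v)\succeq0.$$
The trap is *strict* if $\nabla^2\Psi(v)\succ0$. When the radii vanish, $\Psi$ is a logarithmic potential of point charges. Such a potential is harmonic in the plane, but it can have wells in higher dimension. The theorems below justify this heuristic.

**Polarization of the assignments.** We exclude exact ties.

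**Assumption 3.1.** For all disjoint nonempty index sets $A,B$ and all $i\in A$, we have $\|x_i-\mu_A\|\ne\|x_i-\mu_B\|$. If $|A|\ge2$, we also have $x_i\ne\mu_A$.

Each condition excludes the zeros of a nonzero polynomial, so samples from a density satisfy the assumption almost surely.

**Theorem 3.2.** *Under Assumption 3.1, the following hold for almost every initialization.*

(a) **Convergence.** *The probabilities $s(t)$ converge. There is a Lloyd partition $\mathcal A$ with at most $K$ cells such that $\sum_ks_{ik}\|v_k-\mu_A\|^2\to0$ for all $i\in A\in\mathcal A$.*

(b) **One-hot limit.** *Each cell $A$ with $|A|\ge2$ has its own codeword $k$, and $s_{ik}\to1$ for all $i\in A$.*

The proof counts volume. Because the codebook adapts to the scores, undecided assignments make the flow expand volume. Equation (1) confines the scores to a ball of radius $O(\log t)$, which limits the expansion that a typical trajectory can undergo.

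**Location of the dead codewords.** The same count bounds the mass of the dead codewords, and this lets us follow them on the time scale $\log t$.

**Theorem 3.3.**

(a) **Traps are necessary.** *Under Assumption 3.1, for almost every initialization whose limiting partition $\mathcal A$ has no singleton cell, every dead codeword converges to a trap $v_k^*$ of $\mathcal A$. Moreover,*
$$t\,s_{ik}(t)\to\frac1{K\Delta_i(v_k^*)}\quad\text{for all } i.$$

(b) **Strict traps are sufficient.** *Take a Lloyd partition with $m<K$ cells and assign one codeword to each cell. Assign a strict trap to each remaining codeword, with repetitions allowed. For a nonempty open set of initializations, the assignments converge to this partition, and the remaining $K-m$ codewords are dead and converge to their traps.*

**The critical dimension.** It remains to decide when traps exist.

**Theorem 3.4.**

(a) **Fixed data.** *Let $d\le2$ and let Assumption 3.1 hold. For almost every initialization, either all $K$ codewords are live or the limiting partition has a singleton cell.*

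(b) **Full usage.** *Let $d\le2$, fix $K$, and draw the data i.i.d. from any compactly supported density. Almost surely, for all large $n$ and almost every initialization, the flow converges to a Lloyd partition with exactly $K$ cells.*

(c) **Permanent collapse.** *Let $d\ge3$. There is a compactly supported density such that, almost surely, for all large $n$ and every $K>d+1$, a nonempty open set of initializations leaves exactly $d+1$ codewords live.*

In (c), the limiting distortion per point is positive and independent of $K$, while the optimal distortion per point is $O(K^{-2/d})$. Some exception is necessary in (a), as the case $n<K$ shows.

### 3.2 Extensions of the result

**Power normalizations.** For $2<q<\infty$, set
$$s_{ik}=\frac{a_{ik}^q}{\sum_la_{il}^q},$$
and run $\dot a=-\nabla L$ from positive scores with $\|a_i\|=1$. These constraints are preserved, and "almost every" refers to surface measure. Define
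$$\gamma=\frac q{q-2},\qquad\kappa=\frac1{q(q-2)},\qquad\Psi(v)=-\frac1{\gamma-1}\sum_i\Delta_i(v)^{1-\gamma},$$
and define traps using this potential.

**Theorem 3.5.** *For the power normalization:*

(a) **Limits.** *Theorems 3.2 and 3.3 hold, with the rate replaced by $t^\gamma s_{ik}\to(\kappa/\Delta_i(v_k^*))^\gamma$.*

(b) **Sharp threshold.** *The conclusions of Theorem 3.4(a,b) hold whenever*
$$\frac1d+\frac1q\ge\frac12,\qquad\text{that is,}\qquad d\le2\gamma.$$
*Otherwise the conclusion of Theorem 3.4(c) holds.*

Thus any $2<q\le2d/(d-2)$ restores full usage in dimension $d\ge3$. From now on we regard softmax as the case $q=\infty$, with $\gamma=1$ and $\kappa=1/K$.

**Limitations.** The results concern free scores, exact centroid updates and continuous time. They do not cover shared neural encoders or straight-through gradients. We give no bound on the time needed for a revival or on the probability of the collapsing set. We also leave open whether traps with singular Hessian attract sets of positive measure.

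## 4 Implications for codebook design

**Shape of the data.** Above the critical dimension, collapse depends on whether the data leave a hole.

**Proposition 4.1.**

(a) **Convex support.** *If the density has convex support, the conclusion of Theorem 3.4(b) holds for every $d$ and every $q\in(2,\infty]$.*

(b) **Normalized data.** *For each $\lambda<1/(2\gamma)$ there is $\delta>0$, independent of $n$ and $d$, with the following property. Suppose that*
$$\frac1n\sum_ix_ix_i^\top\preceq\lambda I,\qquad\Big\|\frac1n\sum_ix_i\Big\|\le\delta,\qquad\max_i\big|\|x_i\|-1\big|\le\delta .$$
*Then every partition with $\max_ir_i\le\delta$ has a strict trap.*

For softmax, part (b) covers centered unit-norm data in which every direction carries less than half of the variance. Every sufficiently fine Lloyd partition of such data can hold arbitrarily many dead codewords.

**Nearly uniform initialization.** Starting with almost equal usage does not rule out collapse.

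**Proposition 4.2.** *Let $d>2\gamma$, let $K>d+1$, and let $n$ be a multiple of $d+1$. For every neighborhood $U$ of the uniform encoder, there is a nonempty open set of pairs (dataset, initialization in $U$) for which exactly $d+1$ codewords are live.*

**Product codebooks.** Split the coordinates into blocks of size at most two, each with its own softmax encoder. The loss separates over blocks. Theorem 3.4(b) then gives full usage of every block's codebook, in any ambient dimension.

## 5 Conclusion

In this model, vanishing usage does not by itself make a codeword's death permanent. The losing probabilities keep moving the codeword through a potential set by the data and the normalization. Apart from limits that isolate a single data point, permanent collapse requires a trap of this potential, and traps can exist exactly when $1/d+1/q<1/2$.

## A Some Properties of the Flow

**Notation.** We treat both normalizations together, so the proofs below also establish Theorem 3.5. Let $f(z)=e^z$ or $f(z)=z^q$, and $Z_i=\sum_kf(a_{ik})$. The phase space $\mathcal M$ is the product of the zero-sum subspaces, or of the positive parts of the unit spheres.

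Write $g=\|\nabla L\|$ and $L_\infty=\lim L(a(t))$. Positive constants $c,C$ may change between lines and may depend on the trajectory, unless stated otherwise. Codewords lie in the convex hull of the data, so the costs $\ell_{ik}$ are uniformly bounded.

The flow is $\dot a_{ik}=-f'(a_{ik})(\ell_{ik}-\bar\ell_i)/Z_i$. Put $\omega_i=1$ for softmax and $\omega_i=q^2\sum_ls_{il}^{2/q}$ otherwise. Then $\omega_i\ge1$, and on $\mathcal M$,
$$\frac{f'(a_{ik})^2}{f(a_{ik})Z_i}=\omega_is_{ik}^{1/\gamma},\qquad \frac d{dt}\log f(a_{ik})=-\omega_is_{ik}^{1/\gamma}(\ell_{ik}-\bar\ell_i).\tag{2}$$
Following Varre et al. (2026), let $y_{ik}=\int_{a_{ik}}^\infty dz/f'(z)$. This equals $e^{-a_{ik}}$ or $\kappa a_{ik}^{2-q}$, and
$$\dot y_{ik}=(\ell_{ik}-\bar\ell_i)/Z_i.\tag{3}$$

**Lemma A.1.** *The flow stays in $\mathcal M$ for all $t\ge0$, and:*

(a) *$|\log f(a_{ik})|\le C\log t$ for $t\ge2$, uniformly over compact sets of initializations.*

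(b) *$\int_0^\infty dt/Z_i=\infty$. Consequently, if $\ell_{ik}-\bar\ell_i$ converges, its limit is nonnegative.*

*Proof.* The loss is invariant under shifting, respectively scaling, each $a_i$. Hence its sum, respectively its norm, is conserved. This gives $Z_i\ge K$ for softmax and $K^{1-q/2}\le Z_i\le1$ otherwise. By (3), $y_{ik}\le C(1+t)$, which bounds $a_{ik}$ from below. The conservation law then bounds it from above. This proves global existence and (a).

The divergence in (b) is immediate for finite $q$. For softmax, a finite integral would bound $y_i$ by (3). Then $a_i$ and $Z_i$ would be bounded, a contradiction. Finally, a negative limit in (3) would eventually make $y_{ik}$ negative. ∎

**Lemma A.2.** *We have $\int_0^\infty g^2\,dt<\infty$. For finite $q$, $s(t)$ converges. For softmax,*
$$\|a(t')-a(t)\|\le C\sqrt{t'/t-1}\qquad(t'\ge t\ge1).$$

*Proof.* The first claim follows from $\dot L=-g^2$.

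Kurdyka (1998, Theorem 2) shows that a bounded $C^1$ function on a bounded open set, definable in an o-minimal structure, has gradient trajectories of finite length. For finite $q$ this applies to $L$ on $(0,2)^{nK}$, which is definable in the real exponential field. Hence $a$ and $s$ converge.

For softmax, assume that the trajectory is not constant. Both $L$ and $\nabla L$ are rational functions of the variables $e^{a_{ik}}$. Therefore
$$\varphi(r)=\inf\{g(a)/r: L(a)=L_\infty+r\}$$
is semialgebraic and has a limit in $[0,\infty]$ as $r\downarrow0$.

Suppose that this limit is zero. Semialgebraic choice gives a curve $a(r)$, with each $e^{a_{ik}(r)}$ semialgebraic, on which $L=L_\infty+r$ and $g=o(r)$. Positive semialgebraic functions have convergent Puiseux expansions at $0^+$, so $\|a'(r)\|=O(1/r)$ (see Bochnak et al., 1998, for these facts). Then $1=\langle\nabla L,a'(r)\rangle=o(1)$, which is impossible.

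Hence $g\ge c(L-L_\infty)$ for large $t$, and so $L-L_\infty\le C/t$. Cauchy–Schwarz gives $\int_t^{t'}g\le\sqrt{C(t'-t)/t}$. ∎

**Lemma A.3.** *For almost every initialization,*
$$I(t):=\int_0^t\sum_{i,k}\frac{s_{ik}^{1+1/\gamma}(1-s_{ik})^2\,\ell_{ik}}{m_k}\,dt'\le C\log t\qquad(t\ge2).$$

*Proof.* The loss is constant along the shift or scaling directions, which are normal to $\mathcal M$. The divergence of the flow on $\mathcal M$ is therefore $-\sum_{i,k}\partial^2L/\partial a_{ik}^2$.

We differentiate
$$\frac{\partial L}{\partial a_{ik}}=\sum_l\frac{\partial s_{il}}{\partial a_{ik}}\,\ell_{il}$$
in $a_{ik}$. With the codebook held fixed, the result is
$$-\dot a_{ik}\left(\frac{f''(a_{ik})}{f'(a_{ik})}-\frac{2f'(a_{ik})}{Z_i}\right).$$
The codebook moves according to $\partial v_l/\partial a_{ik}=(\partial s_{il}/\partial a_{ik})(x_i-v_l)/m_l$. Putting $h=\prod_{i,k}f'(a_{ik})/\prod_iZ_i^2$, we find that the divergence equals
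$$\frac d{dt}\log h+2\sum_{i,k,l}\Big(\frac{\partial s_{il}}{\partial a_{ik}}\Big)^2\frac{\ell_{il}}{m_l}\ \ge\ \frac d{dt}\log h+2\dot I .$$
The inequality keeps the terms $l=k$ and uses (2).

Let $B\subset\mathcal M$ be compact. By Lemma A.1(a), $h(t)/h(0)\ge t^{-C}$ uniformly on $B$, and the image of $B$ at time $t$ has volume at most $C(\log t)^{nK}$. Liouville's formula gives $\int_Be^{2I(t)}\le t^{C}$ for $t\ge2$.

By Markov's inequality, the subset of $B$ where $2I(t)>(C+1)\log t$ has measure at most $1/t$. Apply Borel–Cantelli along $t=2^j$, use that $I$ is nondecreasing, and exhaust $\mathcal M$ by compact sets. ∎

## B Polarization

**Proof of Theorem 3.2.** Fix a trajectory that satisfies Lemma A.3.

*The limiting partition.* The function $w_{ik}=s_{ik}^2(1-s_{ik})^2\ell_{ik}$ extends continuously to the closed product of simplices. By Lemma A.2, it is uniformly continuous as a function of $\log t$. Lemma A.3 gives $\int_0^tw_{ik}\le C\log t$. Hence $w_{ik}\to0$, since otherwise this integral would be at least $ct$ along a sequence of times.

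Consider any limit point of $(s,v_1,\dots,v_K)$. For each $i$, either $s_i$ is one-hot or every codeword in its support equals $x_i$. In both cases the codewords in its support share one position $u_i$. Group the indices by the value of $u_i$. There are at most $K$ groups. Summing $\sum_is_{ik}(x_i-v_k)=0$ over the codewords at one position shows that this position is the centroid of its group.

The bounded continuous curve $(\sum_ks_{ik}v_k)_i$ thus has finitely many limit points, so it converges. Its limit determines a partition $\mathcal A$ with distinct centroids, and
$$\sum_ks_{ik}\|v_k-\mu_A\|^2\to0,\qquad\bar\ell_i\to r_i^2\qquad(i\in A\in\mathcal A).$$

*Cells with at least two points.* Here $r_i>0$ by Assumption 3.1. Every limit point of $s_i$ is therefore one-hot, and by continuity $s_{i\pi(i)}\to1$ for some $\pi(i)$. If $\pi$ took two values on one cell, the two corresponding subsets would both have centroid $\mu_A$. Assumption 3.1 excludes this. Different cells use different codewords because their centroids differ. This proves (b).

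*Singleton cells.* Let $\{j\}\in\mathcal A$. We show that $s_j$ converges, which by Lemma A.2 needs proof only for softmax.

Let $k=k(t)$ maximize $s_{jk}$, so that $s_{jk}\ge1/K$ and $v_{k(t)}\to x_j$. For $i\ne j$, the difference $\ell_{ik}-\bar\ell_i$ tends to $\Delta_i(x_j)$, which is nonzero by Assumption 3.1. Equation (1) then gives $s_{ik}\le Cg$. The centroid formula yields $\ell_{jk}\le Cg^2$.

For each $l$, let $D_l=\max_{k'}a_{jk'}-a_{jl}$. For almost every large $t$,
$$\dot D_l=-s_{jk}\ell_{jk}+s_{jl}\ell_{jl}+(s_{jk}-s_{jl})\bar\ell_j\ge-Cg^2 .$$
Since $g^2$ is integrable, each $D_l$ has a limit in $[0,\infty]$. As $\min_lD_l=0$, the vector $s_j$ converges.

*The Lloyd property.* Every cell $B$ now has a fixed codeword converging to $\mu_B$. Lemma A.1(b) gives $\Delta_i(\mu_B)\ge0$ for all $i$. For $i\notin B$, the inequality is strict by Assumption 3.1. ∎

## C Dead Codewords

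### C.1 The rescaled system

Fix a Lloyd partition and give its cells distinct codewords. Let $\pi(i)$ be the codeword of the cell containing $i$, and write $p_i=s_{i\pi(i)}$. Call a codeword *spare* if it belongs to no cell. The symbol $\sum'$ denotes a sum over the pairs $(i,k)$ with $k\ne\pi(i)$. For these pairs, set
$$z_{ik}=e^{b_{ik}}=t^\gamma s_{ik}/p_i .$$
In the time $\tau=\log t$, equation (2) becomes
$$\frac{db_{ik}}{d\tau}=\gamma-\omega_ip_i^{1/\gamma}\Big[z_{ik}^{1/\gamma}(\ell_{ik}-\bar\ell_i)+t^{1-\gamma}p_i\sum_{l\ne\pi(i)}z_{il}(\ell_{il}-\ell_{i\pi(i)})\Big].\tag{4}$$
Here $p_i=(1+t^{-\gamma}\sum_{l\ne\pi(i)}z_{il})^{-1}$, and a spare codeword equals $\sum_ip_iz_{ik}x_i/\sum_ip_iz_{ik}$.

Put $\eta=t^{-\nu}$, with $\nu=1$ for softmax and $\nu=\gamma-1$ otherwise. For finite $q$,
$$t^{1-\gamma}=\eta,\qquad t^{-\gamma}=|\eta|^{q/2},\qquad\omega_i=q^2p_i^{2/q}\Big(1+\eta\sum_{l\ne\pi(i)}z_{il}^{2/q}\Big).$$
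In both cases, (4) and $d\eta/d\tau=-\nu\eta$ form an autonomous system that is $C^1$ near $\{\eta=0\}$.

To describe it at $\eta=0$, let $\hat v_k$ be the centroid of the cell of $k$ if $k$ is not spare. For spare $k$, let $\hat v_k=\sum_iz_{ik}x_i/\sum_iz_{ik}$. Define
$$E(b)=\sum\nolimits'\Big[z_{ik}\Delta_i(\hat v_k)-\kappa\int_0^{b_{ik}}e^{(1-1/\gamma)\beta}\,d\beta\Big],\qquad e_{ik}=z_{ik}^{1/\gamma}\Delta_i(\hat v_k)-\kappa .$$
The function $E$ is analytic. A spare $\hat v_k$ minimizes $\sum_iz_{ik}\Delta_i(\cdot)$, so $\partial E/\partial b_{ik}=z_{ik}^{1-1/\gamma}e_{ik}$.

At $\eta=0$, the right side of (4) is $-e_{ik}-\sum_{l\ne\pi(i)}e_{il}$ for softmax and $-q^2e_{ik}$ otherwise. It therefore equals $-W\nabla E$ for a positive definite matrix $W$. For softmax, $W$ has one block $I+\mathbf 1\mathbf 1^\top$ per input. For finite $q$, $W=q^2\operatorname{diag}(z^{1/\gamma-1})$.

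We also record the derivatives of the potential:
$$\nabla\Psi=2\sum_i\frac{v-x_i}{\Delta_i^{\gamma}},\qquad\nabla^2\Psi=\sum_i\Big[\frac{2I}{\Delta_i^{\gamma}}-\frac{4\gamma(v-x_i)(v-x_i)^\top}{\Delta_i^{\gamma+1}}\Big].\tag{5}$$

**Lemma C.1.** *The equilibria $(b^*,0)$ correspond to choices of a critical point $\hat v_k$ of $\Psi$ in $\{\min_i\Delta_i>0\}$ for each spare $k$, through $z_{ik}=(\kappa/\Delta_i(\hat v_k))^\gamma$. If some chosen point is not a trap, the Jacobian has a positive eigenvalue. If all are strict traps, all its eigenvalues are negative.*

*Proof.* The equation $e=0$ forces the gaps to be positive and gives the formula for $z$. With these weights, the centroid equation for a spare codeword is $\nabla\Psi(\hat v_k)=0$. Both steps are reversible, since the gaps of the other codewords are positive by the Lloyd property.

The Jacobian is block triangular, with diagonal blocks $-W\nabla^2E$ and $-\nu$. The matrix $W\nabla^2E$ is similar to $W^{1/2}\nabla^2E\,W^{1/2}$, so it suffices to find the signs of the eigenvalues of $\nabla^2E$.

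This Hessian has one block per codeword. Let $D=\operatorname{diag}_i(z_{ik}\Delta_i(\hat v_k)/\gamma)\succ0$. If $k$ is not spare, its block is $D$. If $k$ is spare, its block is $D-BB^\top/\zeta$, where $\zeta=2\sum_iz_{ik}$ and $B$ has rows $2z_{ik}(\hat v_k-x_i)^\top$. This is one Schur complement of
$$\begin{pmatrix}D&B\\B^\top&\zeta I\end{pmatrix}.$$
By (5), the other is $\zeta I-B^\top D^{-1}B=\kappa^\gamma\nabla^2\Psi(\hat v_k)$. Both diagonal blocks are positive definite, so the two complements have the same numbers of negative and of zero eigenvalues. ∎

### C.2 Convergence of the rescaled system

Fix a trajectory that satisfies Lemma A.3 and whose limiting partition has no singleton. Use the map $\pi$ from Appendix B, and let $\epsilon=\sum's_{ik}$. Then $\epsilon\to0$, all $r_i>0$, and the spare codewords are exactly the dead ones.

**Lemma C.2.** *For large $t$, we have $\int_0^t\epsilon^{1/\gamma}\le C\log t$ and $\epsilon(t)^{1/\gamma}\le C(\log t)/t$.*

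*Proof.* The codeword of a cell $A$ satisfies $v_k=\mu_A+O(\epsilon)$. Hence $\sum_{i\in A}(\ell_{ik}-r_i^2)=|A|\|v_k-\mu_A\|^2=O(\epsilon^2)$. Since $L_\infty=\sum_ir_i^2$,
$$0\le L-L_\infty=\sum\nolimits's_{ik}(\ell_{ik}-\ell_{i\pi(i)})+O(\epsilon^2).\tag{6}$$
Because $\ell_{i\pi(i)}\to r_i^2>0$, at every large time some pair with $k\ne\pi(i)$ has $s_{ik}\ell_{ik}\ge c\epsilon$. In particular $s_{ik}\ge c\epsilon$. There are two cases.

- If $k$ is spare, then $m_k\le\epsilon$, so $\dot I\ge c\epsilon^{1/\gamma}$.
- If $k$ is not spare, then $\epsilon^{1/\gamma}\le Cs_{ik}^{1/\gamma}$. For every such pair, $\ell_{ik}-\bar\ell_i$ has a positive limit. Equation (2) and Lemma A.1(a) then give $\int_0^ts_{ik}^{1/\gamma}\le C\log t$.

With Lemma A.3, this proves the integral bound. In particular, some $t_0\in[t/2,t]$ has $\epsilon(t_0)^{1/\gamma}\le C(\log t)/t$.

It remains to show that $\epsilon(t)\le C\epsilon(t_0)$. For softmax this follows from Lemma A.2. For finite $q$, let $R=\sum'a_{ik}^2\asymp\epsilon^{2/q}$. Using (6) and $\bar\ell_i=\ell_{i\pi(i)}+O(\epsilon)$,
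$$\dot R=-2q\sum\nolimits's_{ik}(\ell_{ik}-\bar\ell_i)\le C\epsilon^2\le CR^q .$$
Thus $R^{1-q}$ decreases by at most $Ct$ on $[t_0,t]$. Its value at $t_0$ is at least $c(t/\log t)^{2(q-1)/(q-2)}$, which is much larger than $t$. Hence $R(t)\le2R(t_0)$. ∎

**Lemma C.3.** *The curve $b(\tau)$ converges to a point at which $e=0$.*

*Proof.* Lemma C.2 gives $z_{ik}\le C\tau^\gamma$. The quantities $1-p_i$, $v_k-\hat v_k$ and $\bar\ell_i-r_i^2$ are all $O(\epsilon)$. For finite $q$, also $\omega_i=q^2+O(\epsilon^{2/q})$. Substituting into (4),
$$\frac{db}{d\tau}=-W\nabla E+O(\tau^Ce^{-\nu\tau}),\qquad\|\nabla E\|\le C\tau^C.\tag{7}$$

*The energy converges.* We have $\langle\nabla E,W\nabla E\rangle\ge c\|e\|^2$. For softmax this follows from $W\succeq I$. For finite $q$ it follows from $z_{ik}\ge c$, a consequence of $y_{ik}\le Ct$. By (7), $dE/d\tau\le-c\|e\|^2$ up to an integrable error.

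The integral bound of Lemma C.2 gives $\liminf t\epsilon^{1/\gamma}<\infty$. So $z$ is bounded above along a sequence of times tending to infinity, and $E$ is bounded below along that sequence. Hence $E$ has a finite limit $E_\infty$, and $\int^\infty\|e\|^2\,d\tau<\infty$.

*The curve is bounded.* Since $\|W\nabla E\|\le C\|e\|$, the curve moves by $o(1)$ on each interval $[j,j+1]$. Each such interval contains a time at which $\|e\|=o(1)$. It suffices to bound $b$ at these times.

There $z_{ik}^{1/\gamma}\Delta_i(\hat v_k)=\kappa+o(1)$, so $z_{ik}\ge c$. The corresponding summand of $E$ equals
$$\kappa+o(1)-\kappa b_{ik}\quad(q=\infty),\qquad\kappa\Big(1-\frac q2+o(1)\Big)z_{ik}^{2/q}+\frac{\kappa q}2\quad(q<\infty).$$
Every summand is thus bounded above and tends to $-\infty$ if $z_{ik}\to\infty$. Since $E$ is bounded below, $b$ is bounded.

*The curve converges.* We use a standard argument (cf. Huang and Takáč, 2001). Fix a compact set containing the curve. The Łojasiewicz inequality for analytic functions gives $\theta\in[1/2,1)$ such that $|E-E_\infty|^\theta\le C\|\nabla E\|$ on this set whenever $|E-E_\infty|$ is small.

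Let $\delta=e^{-\nu\tau/2}$ and $H=E-E_\infty+\delta^2$. The error in (7) is $o(\delta)$, and $W$ is bounded and uniformly positive definite. For large $\tau$,
$$-\frac{dH}{d\tau}\ge c(\|\nabla E\|+\delta)^2,\qquad|H|^\theta\le C(\|\nabla E\|+\delta).$$
So $H$ decreases to zero and $-d(H^{1-\theta})/d\tau\ge c\|db/d\tau\|$. The curve has finite length. Its limit satisfies $e=0$ because $e$ is square integrable. ∎

### C.3 Proof of Theorem 3.3

(a) By Lemmas C.3 and C.1, each dead codeword converges to a critical point of $\Psi$, and $t^\gamma s_{ik}$ has the stated limit. It remains to exclude equilibria whose Jacobian has a positive eigenvalue.

We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. Each such equilibrium of a $C^1$ system has a neighborhood in which the points whose forward orbit never leaves lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The union $N$ of the corresponding submanifolds is null.

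The map $(a(0),t)\mapsto(b,\eta)$ is a diffeomorphism from $\mathcal M\times(0,\infty)$ onto an open set, so the preimage of $N$ is null. If a trajectory converges to one of these equilibria, then $(a(0),t)$ lies in that preimage for all large $t$. By Fubini's theorem, such initializations form a null set. There are finitely many maps $\pi$, which completes the proof.

(b) By Lemma C.1, the chosen configuration is an asymptotically stable equilibrium $(b^*,0)$. For a fixed small $\eta>0$, all $b$ near $b^*$ lie in its basin. They correspond to a nonempty open set of scores. The original flow is autonomous, so these scores can be taken as initializations. ∎

## D Existence of Traps

**Lemma D.1.** *Fix $K$ and draw the data i.i.d. from a distribution $P$ with a density and compact support $S$. Almost surely, the following holds for all large $n$ and every partition with at most $K$ cells. Any $v\in S$ with $\min_i\Delta_i(v)\ge0$ is the centroid of a cell with at least two points.*

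*Proof.* Almost surely the empirical measures converge weakly to $P$. On this event, suppose that there are counterexamples $v_n$ for infinitely many $n$. Pass to a subsequence on which the number of cells is constant, all centroids converge, and $v_n\to v\in S$.

Choose a small ball around $v$. For large $n$, its points are strictly closer to $v_n$ than to any centroid that does not converge to $v$. Since $\Delta_i(v_n)\ge0$, every data point in the ball belongs to a cell whose centroid converges to $v$. The ball has positive mass. Along a further subsequence, one such cell $A_n$ has at least $cn$ points. Its centroid $\mu_n$ differs from $v_n$ by hypothesis, and $\|\mu_n-v_n\|\to0$.

All points of $A_n$ lie on the side of $\mu_n$ of the hyperplane $H_n$ that bisects $\mu_n$ and $v_n$. Their mean distance to $H_n$ is therefore $\|\mu_n-v_n\|/2$. By Markov's inequality, at least $cn/2$ points lie within $\|\mu_n-v_n\|$ of $H_n$. A subsequential limit $H$ of these hyperplanes then has $P(H)\ge c/2$. This is impossible for a density. ∎

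For large $n$, the lemma excludes Lloyd partitions with at most $K$ cells that contain a singleton $\{j\}$. Indeed, $v=x_j$ would satisfy its hypothesis, and the centroids of a Lloyd partition are distinct.

**Proof of Proposition 4.1.** (a) By (5), a trap is a convex combination of data points, so it lies in $S$. It is not the centroid of a cell, because all its gaps are strictly positive. Lemma D.1 thus excludes both traps and singletons for large $n$. Apply Theorems 3.2 and 3.3(a).

(b) On the ball $\|v\|\le\rho$, we have $\Delta_i(v)=1+O(\rho+\delta)$. By (5), with constants depending only on $\gamma$,
$$\tfrac1n\nabla^2\Psi(v)\succeq\big(2-4\gamma\lambda-O(\rho+\delta)\big)I,\qquad\tfrac1n\|\nabla\Psi(0)\|=O(\delta).$$
Choose $\rho$ small and then $\delta$ much smaller. The potential is then strongly convex on the ball and attains its minimum in the interior. This minimum is a strict trap. ∎

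**Proof of Theorems 3.4 and 3.5(b).** Take the trace in (5) and use $\|v-x_i\|^2=\Delta_i+r_i^2$:
$$\operatorname{tr}\nabla^2\Psi(v)=\sum_i\frac{2(d-2\gamma)\Delta_i(v)-4\gamma r_i^2}{\Delta_i(v)^{\gamma+1}} .$$
If $d\le2\gamma$ and some $r_i>0$, this is negative wherever all gaps are positive. There is then no trap, and Theorem 3.3(a) gives part (a). Lemma D.1 excludes singletons and gives part (b).

Now let $d>2\gamma$. Let $w_0,\dots,w_d$ be the unit vertices of a centered regular simplex, whose second moment is $I/d$. Fix $\lambda\in(1/d,1/(2\gamma))$, and let $P$ be uniform on the union of sufficiently small equal balls around these vertices.

Almost surely, for large $n$, grouping the data by ball gives a Lloyd partition with $d+1$ cells. By the law of large numbers, the hypotheses of Proposition 4.1(b) hold, so this partition has a strict trap. Assign all $K-d-1$ remaining codewords to it and apply Theorem 3.3(b). This proves part (c). ∎

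**Proof of Proposition 4.2.** First take equally many copies of each vertex $w_j$, and give each vertex its own codeword. Let every input assign probability $s_1$ to its own codeword, $s_2$ to each of the other $d$ vertex codewords, and $s_3$ to each spare codeword. Start in $U$ with $s_1>s_2=s_3$. By symmetry, the flow keeps this three-parameter form.

The spare codewords sit at the origin. The others sit at $\alpha w_j$, where $\alpha=(s_1-s_2)/(s_1+ds_2)$. While $\alpha>0$, the three costs satisfy
$$\ell_1=(1-\alpha)^2\ <\ \ell_3=1\ <\ \ell_2=1+\alpha^2+2\alpha/d .$$
So the score $a_1$ increases and $a_2$ decreases, and therefore $\alpha$ increases.

Let $\sigma=\int_0^tdt'/Z$, which diverges by Lemma A.1. By (3), $y_1$ decreases, while $y_2-y_1$ and $y_3-y_1$ tend to infinity. Hence $s_1\to1$, $\alpha\to1$, and $y_l\sim\ell_l^\infty\sigma$ for $l=2,3$, where $\ell_l^\infty=\lim\ell_l$.

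For finite $q$, we have $Z\to1$, so $t^\gamma s_l\to(\kappa/\ell_l^\infty)^\gamma$. For softmax, the zero-sum constraint gives $Z\sim C\sigma^{K-1}$. Then $t=\int Z\,d\sigma\sim Z\sigma/K$, and so $ts_l=t/(Zy_l)\to1/(K\ell_l^\infty)$.

The rescaled trajectory thus converges to the equilibrium with all spare codewords at the origin. There $\nabla^2\Psi=n(2-4\gamma/d)I\succ0$. By Lemma C.1, the rescaled vector field points strictly into a small ellipsoid around this equilibrium.

Keep $\pi$ fixed and perturb the data and the initialization slightly. The field still points into the ellipsoid, and the trajectory still enters it. Then $b$ stays bounded, so $s_{ik}\to0$ whenever $k\ne\pi(i)$. Exactly $d+1$ codewords are live. ∎
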